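# Collapse load and fold shape in a layered cerebral cortex: The planar smectic model far above threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manyuhina, Mayett and Schwarz describe the cerebral cortex as a smectic slab of thickness $h$, clamped below, free above and dilated by axons. We ask how large a pull this slab can carry, and what its folds look like when no ansatz is imposed. We answer both questions for the planar two-dimensional model with the small-slope nonlinear energy, in the limit of a dilation $\gamma$ far above threshold. We prove the first two terms of the minimal energy, with exact constants. The first term gives a collapse stress $2\sqrt2\,\sqrt{KB}/h$, where $B$ and $K$ are the compression and bending moduli. This is below the buckling stress $\pi\sqrt{KB}/h$. The second term selects the pattern. The free surface of every nearly optimal state converges, outside a vanishing fraction of its length, to a periodic row of parabolic gyri meeting at sharp sulci. The period is $h\,[3\sqrt2\,\gamma(1+\gamma)]^{1/2}$ and involves neither modulus. The results hold, with modified constants, for every surface tension below $\sqrt{KB}$.

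## I. Introduction

A folded cortex is not a sine wave. Its outward folds, the gyri, are broad and round, while its inward folds, the sulci, are sharp. Models based on differential growth reproduce this asymmetry [1]. Manyuhina, Mayett and Schwarz [2] proposed a different mechanism, in which axons dilate a layered cortex until it undergoes a Helfrich–Hurault instability [3]. Their cortex is flat where it meets the white matter and free at its outer surface. They obtain the threshold and a nonlinear profile from a single lateral Fourier mode. Such a mode makes gyri and sulci mirror images, and it predicts that the slab can support any load.

Two lines of work bear on what happens without this restriction. The first concerns smectics. Singer [4] found that dilated layers pass from a sinusoidal to a chevron profile with a growing wavelength. Undulation thresholds at a free surface with tension were studied in Ref. [5]. Rigorous results exist for field-induced undulations [6] and for the energy of sharp walls [7]. None of these works determines the ground state of a dilated slab with a free surface.

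The second line concerns the Kardar–Parisi–Zhang (KPZ) equation, whose weak-noise action is the two-dimensional smectic energy plus a boundary term [8]. Schorlepp, Sasorov and Meerson [9] minimized this action at fixed mean height, numerically and by formal asymptotics. In our language, they treated a surface tension exactly equal to $\sqrt{KB}$. They found the stress $4\sqrt{KB}/h$ and a single large fold in the whole sample.

What is the largest pull that a cortex with a free surface can carry, and which folds carry it? We show that below the tension $\sqrt{KB}$ the answer is a periodic array, produced in two steps. At leading order the energy fixes the stress and the parabolic shape of a gyrus, but it is indifferent to the size of the gyrus. At the next order each sulcus gains energy by indenting the layers beneath it, and this gain is largest when all gyri are equal. Our estimates are uniform in the length of the sample, so the wavelength is derived and not assumed. To our knowledge, the collapse stress, the second-order term and the selection of the period are new.

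Section II sets up the energy. Section III bounds it from below. Section IV constructs matching folds and obtains the collapse load (Theorem 1 and its corollary). Section V determines the shape (Theorem 2), and Section VI discusses consequences and limitations.

## II. Smectic cortex beyond one mode: Free energy

We use the planar model of Ref. [2] without lateral growth. For a vertical displacement $U(\hat x,\hat z)$, their Eqs. (3)–(5) give the energy density

$$
\frac B2\Big[\partial_{\hat z}U-\frac{1+\gamma}{2}(\partial_{\hat x}U)^2\Big]^2+\frac K2(\partial_{\hat x}^2U)^2 .
$$

Here $U=0$ at $\hat z=0$, and the mean of $U$ at $\hat z=h$ is $\gamma h$. We also allow an energy $\frac T2(\partial_{\hat x}U)^2$ on the outer surface. Ref. [2] has $T=0$.

Put $\kappa=\sqrt{K/B}/h$, $\hat x=h\sqrt\kappa\,x$, $\hat z=hz$ and $U=\kappa hu/(1+\gamma)$. We write $\langle\cdot\rangle$ for the average over $x$, $\|f\|^2=\int_0^1\langle f^2\rangle\,dz$, and $s=1-z$ for the depth. In units of $Bh\kappa^2/(1+\gamma)^2$, the energy per unit length is

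$$
E[u]=\tfrac12\|u_z-\tfrac12u_x^2\|^2+\tfrac12\|u_{xx}\|^2+\tfrac t2\|g_x\|^2,\qquad g=u(\cdot,1), \tag{1}
$$

with

$$
t=\frac{T}{\sqrt{KB}},\qquad \langle g\rangle=\Gamma\equiv\frac{\gamma(1+\gamma)}{\kappa}.
$$

A *state* is a function $u$ that is periodic in $x$, with any period, vanishes at $z=0$, and has $u_z,u_{xx}\in L^2$ on a period cell. The period plays the role of the sample length. Let $e(\Gamma)$ be the infimum of $E$ over all states with $\langle g\rangle=\Gamma$. Smooth states are dense, and both $E$ and $g\in H^1$ depend continuously on $u$. We may therefore take $u$ smooth in Sections III and V.

For $t=0$ the flat state $u=\Gamma z$ is linearly stable up to $\Gamma=\pi$, the threshold of Ref. [2]. Every single-mode state $\Gamma z+\phi(z)\cos qx$ has $E\ge\Gamma^2/6$. We shall see that $e(\Gamma)$ grows only linearly.

We fix $0\le t<1$ throughout, and constants $C$ may depend on $t$ but never on the period. Set

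$$
c=\sqrt{\tfrac{1+t}2},\qquad \sigma=4c,\qquad \mu=4-\sigma,\qquad \Lambda=\sqrt{6c\Gamma},
$$

$$
\ell_0=(12/\pi^2)^{1/3},\qquad D=\frac{9}{10\ell_0},\qquad b=D\mu^{5/3}(6c)^{1/3}.
$$

We borrow two tools. The first is the known completion of the square [8,10]. Let $\eta_\pm[u]=u_z-\frac12u_x^2\mp u_{xx}$. For any periodic $u$, integration by parts gives

$$
\|\eta_\pm\|^2=\|u_z-\tfrac12u_x^2\|^2+\|u_{xx}\|^2\pm\langle u_x^2\rangle\big|_{z=0}^{z=1}. \tag{2}
$$

For a state, this yields

$$
E=\tfrac12\|\eta_-\|^2+c^2\|g_x\|^2=\tfrac12\|\eta_+\|^2-(1-c^2)\|g_x\|^2. \tag{3}
$$

The second is the collapsing parabolic cloud that governs the $5/2$ tail of the KPZ equation [11]. The kernel $J_r(x)=\frac3{4r}(1-x^2/r^2)_+$ has mass $1$, variance $r^2/5$ and $\int J_r^2=3/(5r)$. Define $\ell(s)$ on $[0,1]$ by $\ell=\ell_0\sin^2\vartheta$ and $\pi s=2\vartheta-\sin2\vartheta$. Then

$$
\ell(0)=\ell'(1)=0,\quad \ell''=-\frac3{2\ell^2},\quad \int_0^1\frac{ds}\ell=\frac2{\ell_0},\quad\int_0^1\ell'^2ds=\frac3{\ell_0}. \tag{4}
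$$

## III. Smectic cortex beyond one mode: Lower bound

### A. Raising the mean height

We first show that every smooth periodic $v$ with $v(\cdot,0)\le0$ satisfies

$$
4\langle v(\cdot,1)\rangle\le\tfrac12\|\eta_+[v]\|^2+C\log(2+\|\eta_+[v]\|). \tag{5}
$$

Let $n$ solve $n_s=n_{xx}-(nv_x)_x$ with $n=4$ at $s=0$. Then $n>0$ and $\langle n\rangle=4$. (One may think of $n$ as the density of the attracting particles in Ref. [12].) Since $\partial_z\langle nv\rangle=\langle n\eta_+\rangle-\frac12\langle nv_x^2\rangle$, we have

$$
4\langle v(\cdot,1)\rangle\le\|n\|\,\|\eta_+\|-\tfrac12\int_0^1\langle nv_x^2\rangle\,ds. \tag{6}
$$

Write $v_x=w+p$ with $p=n_x/n$, so that $n_s+(nw)_x=0$. Let $\xi$ be the function of mean zero with $\xi_x=1-n/4$, and define

$$
Y=\langle n\xi^2\rangle=4\langle\xi^2\rangle,\qquad Q=\langle(n-4)^2\rangle,\qquad H=\langle n\log(n/4)\rangle\ge0 .
$$

Integration by parts gives $Y_s=2\langle n\xi w\rangle$, $Q=4\langle n\xi p\rangle$ and $H_s=\langle nwp\rangle$.

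For $s\le\frac12$ we use $v_x^2\ge2v_x\xi/s-\xi^2/s^2$, which gives

$$
\langle nv_x^2\rangle\ge(Y/s)_s+\frac Q{2s}\ge(Y/s)_s+Q .
$$

For $s\ge\frac12$ we put $\theta=2(1-s)\in[0,1]$ and write

$$
v_x^2=(1-\theta^2)w^2+(p+\theta w)^2+2(1-\theta)wp .
$$

Dropping the first term and using $(p+\theta w)^2\ge4\xi(p+\theta w)-4\xi^2$, we get

$$
\langle nv_x^2\rangle\ge Q+(2\theta Y)_s+2(1-\theta)H_s .
$$

Now integrate in $s$. We have $Y=O(s^2)$ at $s=0$, and the two contributions $\pm2Y(\frac12)$ cancel. Hence

$$
\int_0^1\langle nv_x^2\rangle ds\ge\int_0^1Q\,ds+2H(1)-4\int_{1/2}^1H\,ds\ge\|n\|^2-16-32\log\frac{\|n\|}4 .
$$

The last step uses Jensen's inequality in the form $\int_0^1H\,ds\le4\log(\|n\|^2/16)$. Inserting this in Eq. (6) and maximizing over $\|n\|$ proves Eq. (5).

### B. The free surface

Let $u$ be a smooth state. Define $m\le g$ by letting $m+x^2$ be the convex envelope of $g+x^2$. The function $m$ is periodic and $C^{1,1}$. The density

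$$
\nu=4+2m_{xx}\ge0
$$

has mean $4$ and vanishes where $m<g$. It will turn out to mark the sulci. From $\langle\nu g\rangle=\langle\nu m\rangle$ we obtain

$$
\langle\nu g\rangle=4\Gamma-2\langle m_xg_x\rangle=4\langle m\rangle-2\|m_x\|^2 . \tag{7}
$$

Since $\langle m\rangle\le\Gamma$, it follows that $\|m_x\|\le\|g_x\|\le C\sqrt E$.

Split $\eta_-[u]=f-\omega$ into its positive and negative parts. Let $v$ solve $\eta_-[v]=f$ with $v(\cdot,1)=m$. This is a well-posed problem, because $\Psi=e^{-v/2}$ obeys the linear equation $\Psi_s=\Psi_{xx}+\frac12\eta_-[v]\Psi$. Since $f\ge\eta_-[u]$ and $m\le g$, the maximum principle gives $v\le u$, and so $v(\cdot,0)\le0$. By Eq. (2), $\|\eta_+[v]\|^2\le\|f\|^2+2\|m_x\|^2$. Thus Eq. (5) yields

$$
4\langle m\rangle\le\tfrac12\|f\|^2+\|m_x\|^2+C\log(2+E).
$$

To have $v$ smooth in this argument, one approximates $m$ from below in $H^1$ and $f$ uniformly from above, and passes to the limit.

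Combining this inequality with Eq. (7) and the first form of Eq. (3), we find

$$
E\ge\sigma\Gamma+\|m_x-cg_x\|^2+(1-c)\langle\nu g\rangle+\tfrac12\|\omega\|^2-C\log(2+E). \tag{8}
$$

The term $\langle\nu g\rangle$ is negative if the sulci dip below their rest height. To bound it we need to know how concentrated $\nu$ can be.

### C. Spacing of the sulci

Put $N=2m_x$, $F=4x+N$ and $\lambda=\sqrt3\,\|m_x\|\le C\sqrt E$, so that $F_x=\nu$. For a window of width $\Delta$ define

$$
M(x)=F(x+\tfrac\Delta2)-F(x-\tfrac\Delta2),\qquad S(x)=\tfrac12\big[F(x+\tfrac\Delta2)+F(x-\tfrac\Delta2)\big]-4x .
$$

Taking $F$ as the integration variable gives

$$
\int_{|y-x|<\Delta/2}(F(y)-4x)^2\nu(y)\,dy=\frac{M^3}{12}+MS^2 .
$$

We average over $x$, using $F(y)-4x=N(y)+4(y-x)$ and $\langle\nu N^2\rangle=4\langle N^2\rangle$. The result is the exact identity

$$
\langle M^3\rangle+12\langle MS^2\rangle=64\Delta(\lambda^2+\Delta^2). \tag{9}
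$$

Let $\Pi(r)=\big\langle\nu(x)\int_{|y-x|\le r}\nu(y)\,dy\big\rangle$. Two points within a distance $r<\Delta$ lie in a common window for a set of $x$ of length at least $\Delta-r$. Also $\langle M\rangle=4\Delta$. Therefore

$$
(\Delta-r)\Pi(r)\le\langle M^2\rangle\le\langle M\rangle^{1/2}\langle M^3\rangle^{1/2}\le16\Delta(\lambda+\Delta). \tag{10}
$$

The choice $\Delta=r+\sqrt{r(\lambda+r)}$ gives

$$
\Pi(r)\le16\big(\sqrt\lambda+2\sqrt r\big)^2. \tag{11}
$$

### D. Depth of the sulci

Fix $a>0$, and let $\nu'\not\equiv0$ be a periodic function with $0\le\nu'\le a\nu$. Constants may now depend on $a$. Let $G_\tau$ be the heat kernel of variance $2\tau$. With $R=[4a(1+\lambda)]^{1/3}$ and $\tau_0=(2+E)^{-3}$, we test $u$ against the new density

$$
n(\cdot,s)=\nu'*J_{R\ell(s)}*G_{s+\tau_0}.
$$

It satisfies $n_s=n_{xx}-j_x$ with $j=\nu'*\big(x\,\ell'\ell^{-1}J_{R\ell}\big)*G_{s+\tau_0}$. Hence

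$$
\partial_z\langle nu\rangle=\langle n\eta_-\rangle+\big\langle\tfrac12nu_x^2+(2n_x-j)u_x\big\rangle\ge-\tfrac12\langle\omega^2\rangle-\tfrac12\langle n^2\rangle-\Big\langle\frac{(2n_x-j)^2}{2n}\Big\rangle .
$$

The Cauchy–Schwarz inequality, together with $J_r*J_r\le\frac3{5r}\mathbf 1_{|x|\le2r}$, gives

$$
\Big\langle\frac{j^2}n\Big\rangle\le\frac{4aR^2\ell'^2}5,\qquad\Big\langle\frac{n_x^2}n\Big\rangle\le\frac{2a}{s+\tau_0},\qquad\langle n^2\rangle\le\frac{3a^2\,\Pi(2\ell_0R)}{5R\ell}.
$$

After integration in $z$, the terms containing $n_x$ contribute at most $C(1+R)\log(2+E)\le C(2+E)^{1/5}$.

At the surface $n$ equals $\nu'*G_{\tau_0}$, and we wish to replace it by $\nu'$. By Eq. (11),

$$
\|\nu'*G_\tau\|^2\le a^2\int_0^\infty|G_{2\tau}'(r)|\,\Pi(r)\,dr\le C(1+\lambda\tau^{-1/2}).
$$

So $\|\partial_x(\nu'*G_\tau)\|\le C(1+\lambda)^{1/2}\tau^{-3/4}$ for $\tau\le1$, and

$$
|\langle(\nu'*G_{\tau_0}-\nu')g\rangle|\le\|g_x\|\int_0^{\tau_0}\|\partial_x(\nu'*G_\tau)\|\,d\tau\le C .
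$$

Using Eq. (4), and then Eq. (11), we arrive at

$$
\begin{aligned}
\langle\nu'g\rangle+\tfrac12\|\omega\|^2&\ge-\frac{2D}3\,\frac{a^2\,\Pi(2\ell_0R)}R-\frac{4D}3aR^2-C(2+E)^{1/5}\\
&\ge-D(4a)^{5/3}\lambda^{2/3}-C(2+E)^{1/5}.
\end{aligned} \tag{12}
$$

Now suppose that $\Gamma$ is large and $E\le\sigma\Gamma$. Equation (8) says that

$$
\|m_x-cg_x\|^2+(1-c)\langle\nu g\rangle+\tfrac12\|\omega\|^2\le C\log\Gamma .
$$

Comparing this with Eq. (12) for $\nu'=(1-c)\nu$ and for $\nu'=2(1-c)\nu$ gives

$$
|\langle\nu g\rangle|+\|\omega\|^2+\|m_x-cg_x\|^2\le C\Gamma^{1/3}. \tag{13}
$$

Equation (7) then reads $4\Gamma=2\lambda^2/(3c)+O(\Gamma^{2/3})$, that is,

$$
\lambda^2=\Lambda^2+O(\Gamma^{2/3}). \tag{14}
$$

Finally we insert Eq. (12), with $\nu'=(1-c)\nu$ and $4a=\mu$, into Eq. (8). States with $E>\sigma\Gamma$ satisfy the resulting bound trivially, so

$$
e(\Gamma)\ge\sigma\Gamma-b\,\Gamma^{1/3}-C\Gamma^{1/5}. \tag{15}
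$$

## IV. Smectic cortex beyond one mode: Trial folds and the collapse load

We now build states that attain the first two terms of Eq. (15). Let $\delta$ be small and write $u=\delta^{-1}\bar u(\sqrt\delta\,x,z)$, where $\bar u$ has period $2$ and surface profile $\bar g$. Gyri will sit at the even integers and sulci at the odd ones. With $\mathcal H[\bar u]=\bar u_z-\frac12\bar u_x^2-\delta\bar u_{xx}$, the second form of Eq. (3) becomes

$$
\delta(E-\sigma\Gamma)=\frac{\|\mathcal H[\bar u]\|^2}{2\delta}-(1-c^2)\|\bar g_x\|^2-4c\langle\bar g\rangle .
$$

Let $\varphi=(1-x^2)/c$ on $[-1,1]$. Then $\|\varphi_x\|^2=4/(3c^2)$ and $\langle\bar g_x\varphi_x\rangle=\frac2c(\langle\bar g\rangle-\bar g(1))$. The inequality $\|\bar g_x\|^2\ge2\langle\bar g_x\varphi_x\rangle-\|\varphi_x\|^2$ therefore gives

$$
\delta(E-\sigma\Gamma)\le\frac{\|\mathcal H[\bar u]\|^2}{2\delta}+\frac{4(1-c^2)}{3c^2}-\frac4c\langle\bar g\rangle+\frac{4(1-c^2)}c\,\bar g(1). \tag{16}
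$$

We assemble $\bar u$ from pieces by means of the Hopf–Cole identity

$$
\mathcal H[2\delta\log\Psi]=2\delta\,\frac{\Psi_z-\delta\Psi_{xx}}{\Psi}.
$$

It shows that when positive functions $\Psi$ are added, the resulting $\mathcal H$ is a pointwise convex combination of the individual ones. Below, $\epsilon\in(0,1)$ is fixed, constants may depend on it, and $\tilde\delta=\delta\log(1/\delta)$.

**The sulcus.** Put

$$
\beta=(2\mu\delta)^{1/3},\qquad A(s)=\int_{\max(s,\epsilon)}^1\frac{3\,ds'}{4\ell(s')},\qquad d=\beta^2A(0).
$$

Let $\chi$ be the $2$-periodic extension of $\beta^3J_{\beta\ell(s)}(x-1)\mathbf 1_{s>\epsilon}$. Let $\Psi_1$ be the periodic solution of $\mathcal H[2\delta\log\Psi_1]=-\chi$ with $\Psi_1(\cdot,0)=1$. Then $0<\Psi_1\le1$, and

$$
\frac{\|\chi\|^2}{2\delta}=\frac{\beta^5A(0)}{5\delta}=\frac25\mu d. \tag{17}
$$

To bound $\Psi_1$ at the sulcus, let $\bar\ell$ equal $\ell$ for $s\ge\epsilon$, continued by its tangent line for $s<\epsilon$. It is positive on $[0,1]$ by strict concavity. Consider

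$$
V=-\beta^2A(s)+\frac{\bar\ell'}{2\bar\ell}(x-1)^2+\delta z\max\frac{\bar\ell'}{\bar\ell}.
$$

By Eq. (4), $V(\cdot,0)=0$. Moreover $\mathcal H[V]\ge-\frac{3\beta^2}{4\ell}+\frac{3(x-1)^2}{4\ell^3}$ for $s>\epsilon$, and $\mathcal H[V]\ge0$ for $s<\epsilon$. So $\mathcal H[V]\ge-\chi$ on the whole line. (A similar quadratic comparison appears in Ref. [13].) The maximum principle gives $\Psi_1\le e^{V/2\delta}$, and in particular

$$
2\delta\log\Psi_1(1,1)\le-d+C\delta. \tag{18}
$$

**The gyrus.** Each gyrus is lifted by a vertical wall that ends at the height $z_0=1-c/2$. The wall has the soliton profile of Refs. [9,11]. The new feature is that its strength increases with height, in such a way that the layer normals leaving it focus on the neighbouring sulci.

Let $k_0=1+\sqrt{1-2d}$, so that $k_0-k_0^2/2=d$. For $q\ge0$ and $z\le z_0$ define

$$
\Phi(q,z)=\max_{k_0\le k'\le2/c}\Big[k'(1-q)-\tfrac12k'^2(1-z)\Big]-d .
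$$

The maximizer $\hat k(q,z)$ is the point of $[k_0,2/c]$ nearest to $(1-q)/(1-z)$. It is uniformly Lipschitz, and $\Phi_q=-\hat k$, $\Phi_z=\hat k^2/2$. Put

$$
k(z)=\hat k(0,z)=\max\Big(k_0,\frac1{1-z}\Big),\qquad q=\frac{2\delta}k\log\Big(2\cosh\frac{kx}{2\delta}\Big),\qquad W=\Phi(q,z).
$$

We have $|x|\le q\le|x|+C\delta$, $|q_z|\le C\delta$ and $|\hat k-k|\le Cq$. Direct differentiation then gives, uniformly in $x$,

$$
\mathcal H[W]=\frac{\hat k(\hat k+k)}2\,\mathrm{sech}^2\frac{kx}{2\delta}+O(\delta)=k^2\,\mathrm{sech}^2\frac{kx}{2\delta}+O(\delta). \tag{19}
$$

Let $\Psi_2=\delta^4\sum_{i\in\mathbb Z}e^{W(x-2i,z)/2\delta}$ for $z\le z_0$, and continue it to $z=1$ by the heat equation $\Psi_z=\delta\Psi_{xx}$. The kernel for this last stretch is $(2\pi c\delta)^{-1/2}e^{-(x-y)^2/2c\delta}$. We claim that

$$
2\delta\log\Psi_2(x,1)=\varphi(x)-d+O(\tilde\delta)\qquad(|x|\le1). \tag{20}
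$$

For the lower bound, integrate over $|y|\le\delta$, where $W(y,z_0)=1/c-d+O(\delta)$.

For the upper bound, note that $\Phi(q,z_0)$ decreases in $q$, is at most $(1-q)^2/c-d$, and is at most $-d-k_0(q-1)$ when $q\ge1$. Thus $\Psi_2(y,z_0)\le Ce^{(\varrho(y)^2/c-d)/2\delta}$, where $\varrho(y)\le1$ is the distance from $y$ to the odd integers. For $y\ge0$,

$$
\varrho(y)^2-(x-y)^2\le(1-x)(1+x-2y)\le1-x^2,
$$

and the case $y\le0$ is symmetric. The region $|y|>3$ is exponentially negligible. This proves Eq. (20).

**The fold.** Set $\hat u=2\delta\log(\Psi_1+\Psi_2)$, $\psi=\hat u(\cdot,0)$ and $\bar u=\hat u-\psi$, so that $\bar u$ vanishes at $z=0$. Because $\Phi(q,0)=-k_0q$,

$$
\psi=2\delta\log\Big[1+\frac{\delta^4}2\sum_i\mathrm{sech}\frac{k_0(x-2i)}{2\delta}\Big].
$$

Hence $\psi$, $\psi_x$ and $\delta\psi_{xx}$ are all $O(\delta^4)$. Equations (18) and (20) give

$$
\varphi-d-C\tilde\delta\le\bar g\le\varphi+C\tilde\delta,\qquad\bar g(1)\le-d+C\tilde\delta. \tag{21}
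$$

By Eq. (19) and the convex combination property, on $|x|\le1$ we have

$$
\mathcal H[\hat u]^2\le\Big(k^2\,\mathrm{sech}^2\frac{kx}{2\delta}+C\delta\Big)^2\mathbf 1_{z<z_0}+\chi^2 .
$$

Integrating the definition of $\mathcal H[\hat u]$ over a cell shows that $\|\hat u_x\|\le C$. So subtracting $\psi$ changes $\|\mathcal H\|$ by only $O(\delta^4)$. Furthermore,

$$
\int_0^{z_0}k^3dz=k_0^3-\tfrac32k_0^2+\frac2{c^2}=2+\frac2{c^2}-6d+O(d^2),
$$

and $d^2=O(\delta^{4/3})$. With Eq. (17) and $\int\mathrm{sech}^4=4/3$, we obtain

$$
\frac{\|\mathcal H[\bar u]\|^2}{2\delta}\le\frac23\int_0^{z_0}k^3dz+\frac25\mu d+O(\delta)=\frac43+\frac4{3c^2}-4d+\frac25\mu d+O(\delta).
$$

When this and Eq. (21) are inserted in Eq. (16), the terms of order one cancel. What remains is

$$
E-\sigma\Gamma\le-\frac{3\mu d}{5\delta}+C\log\frac1\delta=-\frac35A(0)\,\mu^{5/3}\Big(\frac4\delta\Big)^{1/3}+C\log\frac1\delta .
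$$

The mean height $\Gamma=\langle\bar g\rangle/\delta$ depends continuously on $\delta$, and $4/\delta=6c\Gamma(1+o(1))$ by Eq. (21). Every large $\Gamma$ is therefore attained. As $\epsilon\to0$, Eq. (4) gives $\frac35A(0)\to D$. Together with Eq. (15), this proves our first result.

**Theorem 1.** *For the energy (1) with fixed $0\le t<1$,*

$$
e(\Gamma)=\sigma\Gamma-b\,\Gamma^{1/3}+o(\Gamma^{1/3})\qquad(\Gamma\to\infty),
$$

*where*

$$
\sigma=2\sqrt{2(1+t)},\qquad b=\frac9{20}\,(\pi^2\sigma)^{1/3}(4-\sigma)^{5/3}.
$$

*For $t=0$, $\sigma=2\sqrt2$ and $b\approx1.777$.*

Axons supply a force, so it is natural to prescribe the load in place of the dilation. We apply a uniform load $\Sigma\ge0$ across the slab and let

$$
\mathcal G(\Sigma)=\inf_u\big(E[u]-\Sigma\langle g\rangle\big)=\inf_\Gamma\big(e(\Gamma)-\Sigma\Gamma\big).
$$

In the small-strain energy, where $1+\gamma$ is replaced by $1$, the corresponding stress is $\Sigma\sqrt{KB}/h$. Since $e\ge0$, only large $\Gamma$ can make $\mathcal G$ very negative. There Theorem 1 reduces the problem to minimizing $(\sigma-\Sigma)\Gamma-(b+o(1))\Gamma^{1/3}$. The best flat state has the value $-\Sigma^2/2$. We conclude the following.

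**Corollary.** *For $0\le t<1$ and $\Sigma\ge0$, $\mathcal G(\Sigma)$ is finite if and only if $\Sigma<\sigma$. As $\Sigma\uparrow\sigma$,*

$$
\mathcal G(\Sigma)\sim-2(b/3)^{3/2}(\sigma-\Sigma)^{-1/2},
$$

*and states within $O(1)$ of the infimum have $\Gamma\sim[b/(3(\sigma-\Sigma))]^{3/2}$. In particular, for $t=0$ folded states have lower energy than the flat one on an interval of loads below $2\sqrt2$, although the flat state is linearly stable up to $\pi$.*

## V. Smectic cortex beyond one mode: Shape of the folds

Must an optimal surface look like the trial one? Consider any sequence of states with $\Gamma\to\infty$ and $E\le e(\Gamma)+o(\Gamma^{1/3})$. By Theorem 1 we eventually have $E\le\sigma\Gamma$, so Eqs. (13) and (14) hold.

Insert the first line of Eq. (12), with $\nu'=(1-c)\nu$, into Eq. (8) and compare with Theorem 1. This forces $\Pi(2\ell_0R)\ge16\Lambda(1-o(1))$. Choose $\Delta=\Lambda^{2/3}$, so that $R\ll\Delta\ll\Lambda$. Equation (10) gives $\langle M^2\rangle\ge16\Delta\Lambda(1-o(1))$. By Eq. (9),

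$$
\big\langle M[(M-4\Lambda)^2+12S^2]\big\rangle=64\Delta(\lambda^2+\Delta^2)-8\Lambda\langle M^2\rangle+64\Delta\Lambda^2=o(\Delta\Lambda^2).
$$

Next, Eq. (12) with $\nu'=\nu\mathbf 1_{g<0}$, combined with Eq. (13), gives $\langle\nu|g|\rangle=O(\Gamma^{1/3})$. The nonnegative function

$$
\mathcal D=\frac{M[(M-4\Lambda)^2+12S^2]}{\Delta\Lambda^2}+\frac{(N-2cg_x)^2}{\Lambda^2}+\frac{\nu|g|}\Gamma
$$

thus has $\langle\mathcal D\rangle\to0$, while $\langle N^2\rangle/\Lambda^2$ stays bounded.

We now look at the surface near a point $x_0$, on the scale $\Lambda$. Label the states by $i$, and suppose that points $x_0$ are chosen so that

$$
\int\frac{\mathcal D(x_0+\Lambda y)}{1+y^2}\,dy\to0,\qquad\int\frac{N(x_0+\Lambda y)^2}{\Lambda^2(1+y^2)}\,dy=O(1). \tag{22}
$$

Put $N_i(y)=N(x_0+\Lambda y)/\Lambda$, $F_i=4y+N_i$, $g_i(y)=g(x_0+\Lambda y)/\Gamma$ and $\Delta_i=\Delta/\Lambda$. Let $M_i$ and $S_i$ be $M$ and $S$ rescaled in the same way as $N$.

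The $F_i$ are nondecreasing and, by Eq. (22), locally bounded uniformly in $i$. A subsequence converges almost everywhere and in $L^2_{\rm loc}$. The limit tends to $\pm\infty$ as $y\to\pm\infty$, since otherwise Fatou's lemma would contradict Eq. (22). Hence the generalized inverses $X_i$ of $F_i$ are locally bounded and converge almost everywhere to a function $X$.

The measure $(M_i/\Delta_i)\,dy$ is the image of Lebesgue measure on $\mathbb R\times(-\frac12,\frac12)$ under the map $(\alpha,\theta)\mapsto y_i=X_i(\alpha)+\theta\Delta_i$. So the first term of $\mathcal D$ shows, along a further subsequence, that $M_i(y_i)\to4$ and $S_i(y_i)\to0$ for almost every $(\alpha,\theta)$. Equivalently,

$$
F_i(y_i\pm\Delta_i/2)\to4X(\alpha)\pm2 .
$$

This has two consequences. The window around $y_i$ contains $X_i(\alpha)$, so $|\alpha-4X(\alpha)|\le2$. Also $X_i(\alpha')\to X(\alpha)$ whenever $|\alpha'-4X(\alpha)|<2$.

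The open intervals of length $4$ centred at the distinct values $4X(\alpha)$ are therefore disjoint, and their closures cover almost all of the line. These values of $X$ must then form a lattice $y_0+\mathbb Z$. It follows that $dF_i$ converges to a mass $4$ at each lattice point. It also follows that $N_i$ converges in $L^2_{\rm loc}$ to the periodic sawtooth equal to $2-4(y-y_0)$ on $(y_0,y_0+1)$.

Let $P$ be the $1$-periodic function with

$$
P(y)=6y(1-y)\qquad(0\le y\le1).
$$

The second term of $\mathcal D$ gives $g_i'-3N_i\to0$, so $g_i'\to P'(\cdot-y_0)$ in $L^2_{\rm loc}$. Thus $g_i-P(\cdot-y_0)$ is locally uniformly close to a constant. The third term gives $\int|g_i|\,dF_i\to0$ on bounded sets. Since $P(0)=0$, the constant tends to zero. We conclude that $g_i\to P(\cdot-y_0)$ locally uniformly along the subsequence.

Finally, the averages over $x_0$ of the two integrals in Eq. (22) are $\pi\langle\mathcal D\rangle$ and $\pi\langle N^2\rangle/\Lambda^2$. By Markov's inequality, any sets of points $x_0$ that occupy a fixed positive fraction of the period contain points satisfying Eq. (22). This applies in particular to the points near which the surface stays away from every translate of $P$, and there it gives a contradiction. We have proved our second result.

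**Theorem 2.** *Fix $0\le t<1$. Consider states of arbitrary periods with $\Gamma\to\infty$ and $E\le e(\Gamma)+o(\Gamma^{1/3})$, and let $\Lambda=\sqrt{3\sigma\Gamma/2}$. For every $r>0$ and $\epsilon>0$, the fraction of points $x_0$ at which*

$$
\min_{y_0}\ \max_{|y|\le r}\ \Big|\frac{g(x_0+\Lambda y)}\Gamma-P(y-y_0)\Big|>\epsilon
$$

*tends to zero.*

## VI. Discussion

For the free surface of Ref. [2], our results in physical units read

$$
\sigma_{\rm collapse}=2\sqrt2\,\frac{\sqrt{KB}}h,\qquad L_x\simeq h\sqrt{3\sqrt2\,\gamma(1+\gamma)}\approx2.06\,h\sqrt{\gamma(1+\gamma)} .
$$

At or above the stress $\sigma_{\rm collapse}$, the energy per unit length has no lower bound over long samples. This stress is about 10% below the buckling stress. In a long sample under prescribed load, the threshold of Ref. [2] is thus the limit of metastability of the flat cortex. As the load approaches $\sigma_{\rm collapse}$, the corollary and Theorem 2 show that the wavelength diverges with exponent $3/4$.

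The model also distinguishes gyri from sulci without any added ingredient. In the limit, a gyrus is a parabolic arch of height $3\gamma h/2$, with radius of curvature $(1+\gamma)h/(2\sqrt2)$ at its crown. A sulcus is a corner at which the cortex has its rest thickness. Round gyri with sharp sulci therefore do not by themselves favour growth over axonal tension. Parabolic structures are familiar in dilated smectics [14]; here the profile and its period are shown to be forced by minimization.

Ref. [2] proposes to infer $K$ from the spacing of the folds. That inference applies near threshold. Far above it, the optimal spacing at $T=0$ measures the dilation and contains neither $K$ nor $B$.

The second term of Theorem 1 also accounts for the contrast with Ref. [9]. Its coefficient $b$ vanishes as $T\to\sqrt{KB}$, so the preference for many equal folds disappears at exactly the tension studied there. At that tension, Eq. (5) gives $e(\Gamma)\ge4\Gamma-C\log\Gamma$ for large $\Gamma$, in agreement with the predicted value $4\Gamma-8$.

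Several limitations remain. The theorems concern the energy (1), which describes a real slab only when slopes are small, so their physical range is $\kappa\ll\gamma\ll1$. With the estimates $\kappa\simeq0.025$–$0.25$ of Ref. [2], this range is narrow at best, and the application to brains is qualitative. We have treated global minimizers and have said nothing about the dynamics that would reach them. We have also not found the exact load at which the flat state first ceases to be optimal, only that it is below $2\sqrt2$ for $t=0$. That load, tensions above $\sqrt{KB}$, and the polar geometry are left open.
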